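\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsf{OLM-SSN}}
\newcommand{\leap}{\textsf{LeAP-SSN}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\alg: A Semismooth Newton Method with Near-Optimal,\\
Spectrum-Dependent Global Rates for Convex Problems}
\author{Claude}
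\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known global rates for semismooth Newton methods depend on one number, a bound on the jumps of the Newton derivative. For penalised constraints this number is proportional to the penalty parameter $\gamma$. We replace it by an operator and show that the complexity is governed by the spectrum of that operator. We consider convex composite problems in a Hilbert space whose differentiable part is a sum of two convex terms with positive semidefinite Newton derivatives. The gradient of the first has linearisation error at most $L\|d\|+M\|d\|^2$ for a step $d$. The curvature of the second may be discontinuous, but is dominated by a compact operator with eigenvalues $\ell_1\ge\ell_2\ge\dots$. Our method \alg{} (\underline{O}perator \underline{L}evenberg--\underline{M}arquardt \underline{S}emi\underline{s}mooth \underline{N}ewton) is given a bound $R$ on the distance to a solution, but not the splitting, the operator, $L$ or $M$. Up to logarithmic factors, it reaches accuracy $\eps$ after
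\[
\min_{r\ge0}\Big\{1+r+\sqrt{(\ell_{r+1}+L)R^2/\eps}\Big\}+(MR^3/\eps)^{2/7}
\]
regularised Newton steps, all subproblems being solved exactly. In infinite dimensions this is optimal, up to those factors, among deterministic methods that use values, gradients and Newton derivatives. For a convex quadratic with finitely many penalised linear constraints the count is polylogarithmic in $\gamma$ and $1/\eps$. For coercive planar obstacle and linear contact problems it is of order $\gamma^{1/3}$ up to logarithms, uniformly over conforming meshes, whereas scalar bounds give $\gamma$, or $\gamma^{1/2}$ with acceleration. Interleaving ordinary Newton steps adds superlinear convergence for strongly convex problems with a semismooth gradient and a coercive Newton derivative.
\end{abstract}

\section{Introduction}
This paper concerns the global complexity of Newton-type methods for the problem
\begin{equation}\label{eq:P}
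\min_{x\in\HH}\{F(x):=f(x)+\psi(x)\}.\tag{P}
\end{equation}
Here $\HH$ is a real Hilbert space, $f$ and $\psi$ are convex, and $f$ is differentiable but need not have a second derivative. In its place we can evaluate an operator $H(x)$, typically a Newton derivative of $f'$. The standard example is a Moreau--Yosida penalty
\begin{equation}\label{eq:MY}
f(u)=q(u)+\tfrac{\gamma}{2}\|(Ku-b)_+\|_{L^2}^2,
\end{equation}
with a convex quadratic $q$, an embedding or trace operator $K$, and a large parameter $\gamma$.

Semismooth Newton (SSN) methods \cite{QS,HIK,Ulbrich} are widely used for such problems because of their fast local convergence. Global rates were obtained only recently, by Alphonse, Dvurechensky, Papadopoulos and Sirotenko \cite{leap}. Their method \leap{} adds a Levenberg--Marquardt term $\lambda I$ to $H(x)$ and doubles $\lambda$ whenever a step is rejected. If
\begin{equation}\label{eq:scalar}
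\|f'(y)-f'(x)-H(x)(y-x)\|\le L\|y-x\|\qquad\forall x,y,
\end{equation}
it converges at the rate $\mathcal O(L/k)$ on convex problems with bounded sublevel sets, and linearly under a Polyak--\L{}ojasiewicz (PL) condition. These are the rates of the gradient method. For \eqref{eq:MY} the constant $L$ is of order $\gamma$, and hence so is the bound on the number of steps. The authors close by calling for methods that combine the global rates of smooth second-order optimisation with the local behaviour of SSN.

Condition \eqref{eq:scalar} treats the Newton derivative as if it could jump by $\gamma$ in every direction. In \eqref{eq:MY}, however, all jumps are dominated by the compact operator $\gamma K^*K$, which is large in only a few directions. For linear systems it is classical that conjugate gradients remove $r$ outlying eigenvalues at the price of $r$ steps. We prove a nonlinear counterpart of this fact that needs no continuity of the Hessian. We also show that it determines the deterministic worst-case complexity up to logarithms.

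\subsection{Contributions}
Our main hypothesis, Assumption~\ref{ass:main}, is that $f=f_0+f_1$ with both terms convex. The term $f_0$ satisfies \eqref{eq:scalar} with an additional error $M\|y-x\|^2$, and the curvature of $f_1$ lies between $0$ and a compact operator $\LL$ with eigenvalues $\ell_1\ge\ell_2\ge\dots$. The algorithm sees only $f$, $f'$, $H$ and $\psi$. Below, $\widetilde{\mathcal O}$ hides logarithms, which are explicit in the theorems.
\begin{enumerate}[label=(\arabic*)]
\item Given a bound $R$ on the distance from $x_0$ to a minimiser, \alg{} reaches accuracy $\eps$ in
\[
\widetilde{\mathcal O}\Big(1+r+\sqrt{(\ell_{r+1}+L)R^2/\eps}+(MR^3/\eps)^{2/7}\Big)
\]
Newton steps, for all $r\ge0$ simultaneously, see Theorem~\ref{thm:convex}. The $r$ largest eigenvalues enter only through a logarithm. In particular, if $L=0$ and $\LL$ has finite rank, the optimal rate $k^{-7/2}$ for Lipschitz Hessians persists up to logarithms, although the Hessian is discontinuous.
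\item Under a PL or quadratic growth condition with known constant $\mu$, and with $M=0$, the error bound is halved every $\widetilde{\mathcal O}(1+r+\sqrt{(\ell_{r+1}+L)/\mu})$ steps, see Theorem~\ref{thm:QG}. Corollary~\ref{cor:weak} transfers this to weakly convex problems.
\item For every compact $\LL$, the spectral term in (1) is necessary for all deterministic methods with a local oracle, already on piecewise quadratic functions, see Theorem~\ref{thm:lower}.
\item A finer analysis of \leap{} cannot give such bounds. With its standard parameters and exact Hessians, its rate $\ell_1R^2/k$ is attained by convex piecewise quadratics in two variables, see Proposition~\ref{prop:leap}.
\item If $F$ is strongly convex, $f'$ is semismooth at the solution and $H$ is coercive nearby, one extra Newton step per iteration gives superlinear convergence and preserves the global bounds, see Proposition~\ref{prop:local}.
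\end{enumerate}
Table~\ref{tab:main} lists the consequences for some model problems.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Problem} & \leap & \textbf{Scalar acceleration} & \alg\\
\midrule
Penalised obstacle problem, 2D / 3D & $\gamma$ & $\gamma^{1/2}$ & $\gamma^{1/3}$ / $\gamma^{3/8}$\\
Penalised linear contact problem, 2D / 3D & $\gamma$ & $\gamma^{1/2}$ & $\gamma^{1/3}$ / $\gamma^{2/5}$\\
Dual Poisson control, cost $1/\gamma$, 2D / 3D & $\gamma$ & $\gamma^{1/2}$ & $\gamma^{1/4}$ / $\gamma^{3/10}$\\
Penalised linear constraints of rank $n$ & $\gamma$ & $\gamma^{1/2}$ & $n$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the number of steps for a fixed coercive quadratic part, up to logarithms in $\gamma$ and in the relative accuracy. See Section~\ref{sec:appl}.}
\label{tab:main}
\end{table}

Two devices are responsible. First, the Levenberg--Marquardt parameter is an \textbf{operator}, and a rejected step enlarges it only along the observed linearisation error. Each rejection doubles a determinant, which limits the number of rejections in a run to $\widetilde{\mathcal O}(r)$. Second, the extrapolation point of an accelerated scheme is chosen as a \textbf{volumetric centre}. As a result, a large regularising operator costs only the logarithm of its determinant, and this cost is added to the accelerated rate rather than multiplied by it.

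We count Newton steps, or equivalently oracle calls, and not arithmetic operations. The constants are not optimised and we report no experiments. As in \cite{leap}, the global rates do not use semismoothness. Unlike \leap, our method needs convexity (or weak convexity) and one of the parameters $R$, $\mu$.

\subsection{Related literature}
\paragraph{Related work on globalisation of SSN.}
Globally convergent SSN methods in Hilbert spaces are studied in \cite{PSJ,Wachsmuth} and, in a stochastic setting, in \cite{DGHS}. The rates of \cite{leap} were extended to lazy Hessian updates in \cite{lazy}. They remain those of the gradient method, with a scalar constant.

\paragraph{Related work on acceleration.}
For Lipschitz Hessians the rate $k^{-7/2}$ is due to Monteiro and Svaiter \cite{MS}, and it is optimal \cite{ASS}. A recent treatment of Hessians with a scalar error bound is \cite{Agafonov}. Scalar bounds correspond to the choice $r=0$ in our results. From this literature we take Nesterov's extrapolation \cite{Nesterov}, the use of inexact proximal points \cite{MS}, the restriction of subproblems to a ball \cite{ball}, and the combination of extrapolation with cuts found in bundle-level methods \cite{Lan}.

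\paragraph{Related work on spectral rates and variable metrics.}
For quadratics, the effect of outlying eigenvalues on conjugate gradients is described in \cite{AL}. Liu et al.\ \cite{Liu} obtain spectrum-dependent rates for quadratics and for functions with Lipschitz Hessians. Backtracking over diagonal preconditioners appears in \cite{Kunstner}. Our rank-one update is a space dilation in the sense of Shor \cite{Shor}, and the test that triggers it resembles the contraction tests of Deuflhard \cite{Deuflhard}.

\paragraph{Related work on cutting planes.}
In $\R^n$, cutting-plane methods need $\mathcal O(n\log(1/\eps))$ oracle calls \cite{NY}, a bound that degenerates under mesh refinement. Our centre minimises a regularised sum of the logarithmic barrier and Vaidya's volumetric barrier \cite{Vaidya}. A barrier of this form was used by Lee, Sidford and Wong \cite{LSW}; we give a short dimension-free analysis of it. Bubeck and Lee \cite{BL} combine cutting-plane centres with accelerated first-order methods.

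\paragraph{Summary.}
To our knowledge, an additive bound of the form $r+\sqrt{\ell_{r+1}R^2/\eps}$ was not known for convex functions with discontinuous Hessians, even when $\LL$ is given.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} contains the assumptions and the two building blocks, and Section~\ref{sec:alg} assembles them. Upper and lower bounds are proved in Sections~\ref{sec:rates} and~\ref{sec:lower}. Section~\ref{sec:local} treats local convergence and Section~\ref{sec:appl} the applications.

\section{Technical preliminaries}\label{sec:prelim}
We identify $\HH$ with its dual, so that $I$ plays the role of the Riesz map. For a bounded self-adjoint $A\succeq0$ we put $\|u\|_A:=\ip{Au}{u}^{1/2}$, and $w\otimes w$ denotes the operator $u\mapsto\ip wu w$. If $G-I$ is positive semidefinite and of finite rank, then $\det G$ is the product of the eigenvalues of $G$ that differ from $1$, and
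\begin{equation}\label{eq:rankone}
\det(G+w\otimes w)=(1+\|w\|_{G^{-1}}^2)\det G .
\end{equation}
The letter $C$ stands for absolute constants.

\begin{lem}\label{lem:det}
For such a $G$ and $w_1,\dots,w_n\in\HH$,
\[
\ln\det\Big(I+\sum_iw_i\otimes w_i\Big)\le\ln\det G+\sum_i\|w_i\|_{G^{-1}}^2 .
\]
\end{lem}
\begin{proof}
Replacing $I$ by $G$ does not decrease the left-hand side. Now add the rank-one terms one at a time using \eqref{eq:rankone}. All intermediate operators dominate $G$, and $\ln(1+t)\le t$.
\end{proof}

\subsection{Main assumptions}
\begin{ass}\label{ass:basic}
The function $\psi\colon\HH\to\R$ is convex and continuous. The set $S$ of minimisers of $F$ is nonempty, and $F^*$ denotes the minimal value.
\end{ass}
Extended-valued $\psi$ are covered in Remark~\ref{rem:dom}.

\begin{ass}\label{ass:main}
There are splittings $f=f_0+f_1$ and $H=H_0+H_1$, with $f_0,f_1\colon\HH\to\R$ convex and Fr\'echet differentiable and $H_0(x),H_1(x)\succeq0$ bounded and self-adjoint. There are constants $L,M\ge0$ and a compact self-adjoint $\LL\succeq0$ such that, for all $x,d\in\HH$,
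\begin{gather}
\|f_0'(x+d)-f_0'(x)-H_0(x)d\|\le L\|d\|+M\|d\|^2,\label{eq:f0}\\
f_1(x+d)\le f_1(x)+\ip{f_1'(x)}{d}+\tfrac12\|d\|_\LL^2,\qquad H_1(x)\preceq\LL.\label{eq:f1}
\end{gather}
\end{ass}
We write $\ell_1\ge\ell_2\ge\dots$ for the eigenvalues of $\LL$, repeated according to multiplicity and continued by zeros if necessary. Three cases are worth keeping in mind.
\begin{itemize}
\item \textbf{The convex setting of \cite{leap} with $H\succeq0$}: take $f_1=0$ and $M=0$.
\item \textbf{Lipschitz Hessians}: take $f_1=0$, $L=0$ and $H=f''$.
\item \textbf{The penalty \eqref{eq:MY}}: take $f_0=q$, $L=M=0$ and $\LL=\gamma K^*K$. The usual Newton derivative is $H_1(u)=\gamma K^*\chi_{\{Ku>b\}}K$.
\end{itemize}
No bound on $\|H_0\|$ is imposed, and $f_1$ need not have any curvature in the directions where $\LL$ is large. The assumption enters through the following description of the linearisation error.

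\begin{lem}\label{lem:error}
Let Assumption~\ref{ass:main} hold and $z,d\in\HH$. Put $e_i:=f_i'(z+d)-f_i'(z)-H_i(z)d$ and $e:=e_0+e_1$. Then $\|e_1\|\le2\ell_1\|d\|$ and
\begin{equation}\label{eq:error}
\ip{e_1}{u}^2\le2\big(\ip ed+2\|d\|_{H(z)}^2\big)\|u\|_\LL^2\qquad\forall u\in\HH .
\end{equation}
\end{lem}
\begin{proof}
Let $p:=f_1'(z+d)-f_1'(z)$. Convexity and \eqref{eq:f1} give
\begin{align*}
f_1(z)+\ip{f_1'(z)}{d-u}&\le f_1(z+d-u)\le f_1(z+d)-\ip{f_1'(z+d)}{u}+\tfrac12\|u\|_\LL^2,\\
f_1(z+d)+\ip{f_1'(z+d)}{u-d}&\le f_1(z+u)\le f_1(z)+\ip{f_1'(z)}{u}+\tfrac12\|u\|_\LL^2 .
\end{align*}
Adding, $2\ip pu\le\ip pd+\|u\|_\LL^2$, and rescaling $u$ yields $\ip pu^2\le\ip pd\|u\|_\LL^2$. By Cauchy--Schwarz, $\ip{H_1(z)d}{u}^2\le\|d\|_{H_1(z)}^2\|u\|_\LL^2$. Hence
\[
\ip{e_1}{u}^2\le2\big(\ip pd+\|d\|_{H_1(z)}^2\big)\|u\|_\LL^2 .
\]
By \eqref{eq:f1}, both terms in the bracket are at most $\ell_1\|d\|^2$, which gives the first claim. Since $f_0'$ is monotone and $H_0\succeq0$, the bracket is also at most $\ip{f'(z+d)-f'(z)}{d}+\|d\|_{H(z)}^2=\ip ed+2\|d\|_{H(z)}^2$.
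\end{proof}

\subsection{Regularised Newton step}
Fix an \emph{anchor} $x\in\HH$, a radius $\delta>0$ and a bounded self-adjoint $\Lambda\succeq\lambda I$ with $\lambda>0$. The \emph{Newton step} from a point $z$ with $\|z-x\|_\Lambda\le\delta$ is
\begin{equation}\label{eq:step}
z_+:=\argmin_{\|u-x\|_\Lambda\le\delta}\Big\{\ip{f'(z)}{u-z}+\tfrac12\|u-z\|_{H(z)}^2+\tfrac12\|u-x\|_\Lambda^2+\psi(u)\Big\}.
\end{equation}
The problem is strongly convex, so $z_+$ exists and is unique. We use the notation
\begin{equation}\label{eq:dee}
d:=z_+-z,\qquad e:=f'(z_+)-f'(z)-H(z)d,\qquad\eta:=\|e\|_{\Lambda^{-1}} .
\end{equation}
The optimality condition provides a multiplier $\sigma\ge1$, with $\sigma=1$ unless $\|z_+-x\|_\Lambda=\delta$, such that $\sigma\Lambda(x-z_+)-f'(z)-H(z)d\in\partial\psi(z_+)$. Therefore
\begin{equation}\label{eq:g}
g:=e+\sigma\Lambda(x-z_+)\in\partial F(z_+).
\end{equation}
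For $z=x$ and $\Lambda=\lambda I$ this is the step of \cite{leap} with parameter $\sigma\lambda$. For $\psi\equiv0$ it is a linear system with the operator $H(z)+\sigma\Lambda$, together with the scalar equation for $\sigma$ familiar from trust-region methods.

\begin{lem}\label{lem:step}
Let Assumptions~\ref{ass:basic} and~\ref{ass:main} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\eta\le\delta/4$, then $\ip{g}{x-z_+}+\frac12\delta^2\ge\frac12\delta\|g\|_{\Lambda^{-1}}$.
\item The increment $d'$ of the Newton step from $z_+$, with the same $x,\delta,\Lambda$, satisfies $\|d'\|_{H(z_+)+\Lambda}\le\eta$.
\item If $\eta>\delta/4$ and $\eta>\frac12\|d\|_{H(z)+\Lambda}$, then, with $e_0,e_1$ as in Lemma~\ref{lem:error},
\[
\frac{\|e_0\|}{\eta\sqrt\lambda}\le\frac{8L}{\lambda}+\frac{16M\delta}{\lambda^{3/2}},\qquad|\ip{e_1}{u}|\le5\eta\|u\|_\LL\quad\forall u\in\HH .
\]
\end{enumerate}
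\end{lem}
\begin{proof}
(i) With $t:=\|x-z_+\|_\Lambda$, \eqref{eq:g} gives $\ip g{x-z_+}\ge\sigma t^2-\delta t/4$ and $\|g\|_{\Lambda^{-1}}\le\sigma t+\delta/4$. If $t=\delta$, the left-hand side of the claim is at least $(\sigma+\frac14)\delta^2\ge\delta\|g\|_{\Lambda^{-1}}$. Otherwise $\sigma=1$, and the difference of the two sides is at least $t^2-\frac34\delta t+\frac38\delta^2>0$.

(ii) Let $\Psi$ be the sum of $\psi$, $\frac12\|\cdot-x\|_\Lambda^2$ and the indicator function of the ball in \eqref{eq:step}. The optimality conditions of the two steps read
\[
e-f'(z_+)\in\partial\Psi(z_+),\qquad-f'(z_+)-H(z_+)d'\in\partial\Psi(z_++d').
\]
Strong monotonicity of $\partial\Psi$ gives $\ip{-H(z_+)d'-e}{d'}\ge\|d'\|_\Lambda^2$. Thus $\|d'\|_{H(z_+)+\Lambda}^2\le\eta\|d'\|_\Lambda$.

(iii) Both $z$ and $z_+$ lie in the ball, so $\|d\|\le2\delta/\sqrt\lambda$. The first estimate follows from \eqref{eq:f0} and $\eta>\delta/4$. For the second, insert $\ip ed\le\eta\|d\|_\Lambda\le2\eta^2$ and $\|d\|_{H(z)}^2\le4\eta^2$ into \eqref{eq:error}.
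\end{proof}

\subsection{A dimension-free volumetric centre}
Fix $v_0\in\HH$ and $\tau>0$. Given vectors $a_i$ and points $v_i$ for $0\le i<n$, set $s_i(u):=1+\ip{a_i}{v_i-u}$. On the open convex set where all $s_i$ are positive, define
\begin{equation}\label{eq:V}
B_n(u):=I+\tau^2\sum_{i<n}\frac{a_i\otimes a_i}{s_i(u)^2},\qquad
V_n(u):=\frac{\|u-v_0\|^2}{2\tau^2}-\sum_{i<n}\ln s_i(u)+16\ln\det B_n(u).
\end{equation}
To \emph{add the cut} $g_n\ne0$ at the centre $v_n$ means to set
\begin{equation}\label{eq:cut}
a_n:=\frac{g_n}{8\tau\|g_n\|_{B_n(v_n)^{-1}}},\qquad v_{n+1}:=\argmin V_{n+1}.
\end{equation}
By the Cauchy--Binet formula, $\det B_n$ is a nonnegative combination of products of the functions $s_i^{-2}$. These products are log-convex, so $\ln\det B_n$ is convex. Hence $V_{n+1}$ is smooth and strongly convex. Its domain contains $v_n$, and it tends to $+\infty$ at the boundary. Thus $v_{n+1}$ is well defined.

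\begin{lem}\label{lem:centre}
\begin{enumerate}[label=(\roman*)]
\item For any sequence of cuts, $V_n(v_n)\ge n/48$.
\item Let $G-I$ be positive semidefinite and of finite rank. If a point $x^*$ satisfies
\begin{equation}\label{eq:margin}
\ip{g_i}{v_i-x^*}\ge4\tau\|g_i\|_{G^{-1}}\qquad\text{for all }i<n,
\end{equation}
then $V_n(v_n)\le\|x^*-v_0\|^2/(2\tau^2)+16\ln\det G$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Since $V_0(v_0)=0$, it suffices to show that $V_{n+1}(u)\ge V_n(v_n)+1/48$ for every $u$ in the domain of $V_{n+1}$. Put $h_i:=s_i(u)/s_i(v_n)-1>-1$ for $i<n$, and $t:=\|u-v_n\|_{B_n(v_n)}/\tau$. Then
\[
t^2=\frac{\|u-v_n\|^2}{\tau^2}+\sum_{i<n}h_i^2 ,
\]
and in particular $|h_i|\le t$. We use $V_n'(v_n)=0$, the convexity of $\ln\det B_n$, and the inequality $h-\ln(1+h)\ge h^2/(2(1+|h|))$ to obtain
\[
V_n(u)-V_n(v_n)\ge\frac{\|u-v_n\|^2}{2\tau^2}+\sum_{i<n}\big(h_i-\ln(1+h_i)\big)\ge\frac{t^2}{2(1+t)} .
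\]
By \eqref{eq:cut} we have $s_n(u)\le1+t/8$, so $-\ln s_n(u)\ge-t/8$. Together with \eqref{eq:rankone} this yields
\begin{equation}\label{eq:gain}
V_{n+1}(u)-V_n(v_n)\ge\frac{t^2}{2(1+t)}-\frac t8+16\ln\Big(1+\frac{\tau^2\|a_n\|_{B_n(u)^{-1}}^2}{s_n(u)^2}\Big).
\end{equation}
If $t\ge1/2$, the first two terms add up to at least $t/6-t/8\ge1/48$, and the last is nonnegative. If $t<1/2$, then $s_i(u)\ge s_i(v_n)/2$ for $i<n$. Hence $B_n(u)\preceq4B_n(v_n)$ and $\tau^2\|a_n\|_{B_n(u)^{-1}}^2\ge1/256$, while $s_n(u)\le17/16$. The right-hand side of \eqref{eq:gain} is then at least
\[
\frac{t^2}{3}-\frac t8+16\ln\Big(1+\frac1{289}\Big)\ge-\frac3{256}+\frac{16}{290}>\frac1{48}.
\]

(ii) Write $s_i:=s_i(x^*)$. Since $a_i$ is a positive multiple of $g_i$, \eqref{eq:margin} says that $s_i-1\ge4\tau\|a_i\|_{G^{-1}}$. So $x^*$ lies in the domain of $V_n$, and
\[
\frac{16\tau^2\|a_i\|_{G^{-1}}^2}{s_i^2}\le\Big(1-\frac1{s_i}\Big)^2\le1-\frac1{s_i}\le\ln s_i .
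\]
Lemma~\ref{lem:det} now gives $16\ln\det B_n(x^*)\le16\ln\det G+\sum_{i<n}\ln s_i$. The sum cancels the logarithmic barrier in \eqref{eq:V}, and $V_n(v_n)\le V_n(x^*)$ completes the proof.
\end{proof}

\section{The proposed algorithm}\label{sec:alg}
The method works in stages, each of which halves an upper bound on $F-F^*$. A stage calls Algorithm~\ref{alg:run} with budgets $N=1,2,4,\dots$ until a run succeeds. The full method is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\textsc{Run}(y,v_0,R,\eps,N)$}\label{alg:run}
\begin{algorithmic}[1]
\State Set $\lambda=\eps N^2/R^2$, $\delta=\sqrt{\eps/N}$, $\tau=R/(8\sqrt N)$, $\Lambda=\lambda I$ and $n=0$.
\Repeat
\State Set $x=y+(v_n-y)/N$ and $z_+=x$.
\Repeat\Comment{inner loop}
\State Set $z=z_+$ and compute $z_+,d,e,\eta,g$ from \eqref{eq:step}--\eqref{eq:g}.
\Until{$\eta\le\delta/4$ or $\eta>\frac12\|d\|_{H(z)+\Lambda}$}
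\If{$\eta>\delta/4$}\Comment{rejection}
\State Replace $\Lambda$ by $\Lambda+\eta^{-2}e\otimes e$. If this is rejection number $N+1$, \textbf{return} $(y,\text{failure})$.
\ElsIf{$g=0$}
\State \textbf{return} $(z_+,\text{success})$.
\ElsIf{$F(z_+)\le F(y)-\delta^2/2$}\Comment{descent}
\State Set $y=z_+$.
\Else\Comment{cut}
\State Add the cut $g_n=g$ as in \eqref{eq:cut} and increase $n$ by one.
\EndIf
\Until{there have been $2N$ descents or $V_n(v_n)>44N$}
\State \textbf{return} $(y,\text{success})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} $x_0\in\HH$, a positive $\eps_0\ge F(x_0)-F^*$, and either $R>0$ (option C) or $\mu>0$ (option Q). Set $y=x_0$.
\For{$j=1,2,\dots$}\Comment{stage}
\State Set $\eps_j=2^{-j}\eps_0$.
\For{$N=1,2,4,\dots$, until a run succeeds,}
\State Option C: replace $y$ by the point returned by $\textsc{Run}(y,x_0,R,\eps_j,N)$.
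\State Option Q: replace $y$ by the point returned by $\textsc{Run}(y,y,2\sqrt{\eps_j/\mu},\eps_j,N)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The value $F(y)$ never increases. In one dimension a rejection doubles $\Lambda$, as in \leap. In general, by \eqref{eq:rankone}, after $J$ rejections we have
\begin{equation}\label{eq:double}
\det(\Lambda/\lambda)=2^J .
\end{equation}

\begin{remark}[Cost of a step]
A Newton step evaluates $(f,f',H)$ at no more than two new points. The operator $\Lambda$ is a multiple of the Riesz map plus a term of rank at most $N$. The centre $v_n$ lies in $v_0+\operatorname{span}\{g_i:i<n\}$. Finding it is a smooth convex problem in $\mathcal O(N)$ variables that involves only the Gram matrix of the cuts, and neither $f$ nor $\psi$.
\end{remark}

The next three lemmas concern a single run or stage, and Assumptions~\ref{ass:basic} and~\ref{ass:main} are in force. The first shows that success certifies the target accuracy, whatever the budget.

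\begin{lem}[Correctness of a run]\label{lem:correct}
The outer loop of Algorithm~\ref{alg:run} is executed at most $2117N$ times. Suppose that the input satisfies $F(y)-F^*\le2\eps$ and that $\|x^*-v_0\|\le R$ for some $x^*\in S$. If the run succeeds, the returned point has $F-F^*\le\eps$.
\end{lem}
\begin{proof}
Before the last execution there are at most $N$ rejections, at most $2N$ descents and, by Lemma~\ref{lem:centre}(i), at most $48\cdot44N=2112N$ cuts. This proves the first claim.

If $g=0$, then $z_+$ is a minimiser. After $2N$ descents, $F(y)$ has dropped by at least $N\delta^2=\eps$. There remains the case $V_n(v_n)>44N$. Assume for contradiction that $F(y)-F^*>\eps$ at the end of the run, and hence throughout.

Consider the execution that adds the cut $g=g_i$. Let $w:=y+(x^*-y)/N$, so that $x-w=(v_i-x^*)/N$. By convexity and \eqref{eq:g},
\[
F(y)-\delta^2\ge F(y)-\frac{F(y)-F^*}{N}\ge F(w)\ge F(z_+)+\ip g{x-z_+}-\ip g{x-w}.
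\]
Since there was no descent, $F(z_+)>F(y)-\delta^2/2$. Lemma~\ref{lem:step}(i) therefore gives
\begin{equation}\label{eq:sep}
\ip g{x-w}\ge\tfrac12\delta^2+\ip g{x-z_+}\ge\tfrac12\delta\|g\|_{\Lambda^{-1}} .
\end{equation}
Let $G$ be the final value of $\Lambda/\lambda$. The operator $\Lambda$ only grows, so $\|g\|_{\Lambda^{-1}}\ge\|g\|_{G^{-1}}/\sqrt\lambda$. As $N\delta/(2\sqrt\lambda)=4\tau$, inequality \eqref{eq:sep} implies \eqref{eq:margin}. A successful run has at most $N$ rejections, so Lemma~\ref{lem:centre}(ii) and \eqref{eq:double} yield
\[
V_n(v_n)\le\frac{R^2}{2\tau^2}+16N\ln2=(32+16\ln2)N<44N,
\]
a contradiction.
\end{proof}

For an integer $r\ge0$ and the parameters $R,\eps$ of a run, define
\begin{equation}\label{eq:Nstar}
\nu:=\ell_{r+1}+L+\frac{\eps}{R^2},\qquad
N_*:=\max\Big\{6r\ln\Big(3+\frac{\ell_1}{\nu}\Big),\ 20\sqrt{\frac{\nu R^2}{\eps}},\ 4\Big(\frac{MR^3}{\eps}\Big)^{2/7}\Big\}\ge20 .
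\end{equation}
For any budget $N$, the choice of $\lambda$ and $\delta$ gives
\begin{equation}\label{eq:scales}
\frac\nu\lambda\le\frac1{400}\Big(\frac{N_*}{N}\Big)^2,\qquad
\frac{M\delta}{\lambda^{3/2}}=\frac{MR^3}{\eps N^{7/2}}\le\frac1{128}\Big(\frac{N_*}{N}\Big)^{7/2}.
\end{equation}

\begin{lem}[Number of rejections]\label{lem:reject}
If $N\ge N_*$, a run has at most $6r\ln(3+\ell_1/\nu)\le N$ rejections. In particular it does not fail.
\end{lem}
\begin{proof}
After $J$ rejections we have $\Lambda/\lambda=I+\sum_{i=1}^Jw_i\otimes w_i$, where $w_i$ is the vector $e/(\eta\sqrt\lambda)$ of the $i$th rejection. At each rejection the hypotheses of Lemma~\ref{lem:step}(iii) hold. By \eqref{eq:scales}, the contribution of $e_0$ to $w_i$ has norm at most $\frac1{50}+\frac18<\frac14$. Moreover $\lambda\ge400\nu$, so
\[
|\ip{w_i}{u}|\le\frac14\|u\|+\frac{\|u\|_\LL}{4\sqrt\nu}\qquad\forall u\in\HH .
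\]
Let $P$ be an orthogonal projection of rank at most $r$, spanned by leading eigenvectors of $\LL$, such that $\|u\|_\LL^2\le\ell_{r+1}\|u\|^2$ on $\ker P$. Then
\[
\|(I-P)w_i\|^2\le\frac14,\qquad\|w_i\|^2\le\frac18\Big(1+\frac{\ell_1}{\nu}\Big).
\]
For $G:=I+(2+\ell_1/\nu)P$ this gives $\|w_i\|_{G^{-1}}^2\le\frac12$. By \eqref{eq:double} and Lemma~\ref{lem:det},
\[
J\ln2\le r\ln(3+\ell_1/\nu)+J/2 ,
\]
and the claim follows from $\ln2-\frac12>\frac16$.
\end{proof}

\begin{lem}[Cost of a stage]\label{lem:stage}
Every inner loop is finite. For every $r\ge0$, a stage whose runs have parameters $R,\eps$ ends after at most $CN_*\ln(3+\ell_1/\nu)$ Newton steps.
\end{lem}
\begin{proof}
Let $\eta_1,\eta_2,\dots$ be the values of $\eta$ in one inner loop. If the loop continues after step $i\ge2$, then the exit test and Lemma~\ref{lem:step}(ii) show that $\delta/4<\eta_i\le\eta_{i-1}/2$. So the loop has at most $2+\log_2\max\{1,4\eta_1/\delta\}$ steps.

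By Lemma~\ref{lem:reject}, all budgets used in the stage satisfy $N\le2N_*$. The first step of an inner loop has $\|d\|\le\delta/\sqrt\lambda$. Hence \eqref{eq:f0}, Lemma~\ref{lem:error} and \eqref{eq:scales} give
\[
\frac{4\eta_1}{\delta}\le\frac{4(2\ell_1+L)}{\lambda}+\frac{4M\delta}{\lambda^{3/2}}\le\Big(1+\frac{\ell_1}{\nu}\Big)\Big(\frac{2N_*}{N}\Big)^4 .
\]
By Lemma~\ref{lem:correct}, the number of Newton steps in the stage is at most
\[
\sum_{N=2^i\le2N_*}2117N\Big(2+\log_2\Big(1+\frac{\ell_1}{\nu}\Big)+4\log_2\frac{2N_*}{N}\Big)\le CN_*\ln\Big(3+\frac{\ell_1}{\nu}\Big).\qedhere
\]
\end{proof}

\begin{remark}[Constraints]\label{rem:dom}
Let $\psi$ be only proper, convex and lower semicontinuous, and let $x_0\in\dom\psi$. Before each inner loop, compute the $\Lambda$-projection $\bar x$ of $x$ onto the closure of $\dom\psi$. If $\|x-\bar x\|_\Lambda<\delta/2$, then $\dom\psi$ meets the interior of the ball in \eqref{eq:step}, so \eqref{eq:g} holds and nothing changes. Otherwise skip the inner loop and add the cut $g=\Lambda(x-\bar x)$. Since $w\in\dom\psi$ in the proof of Lemma~\ref{lem:correct}, we have $\ip g{x-w}\ge\|x-\bar x\|_\Lambda^2\ge\frac12\delta\|g\|_{\Lambda^{-1}}$, as required in \eqref{eq:sep}. The bounds of the next section therefore remain valid.
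\end{remark}

\section{Global convergence rates}\label{sec:rates}
\subsection{Global rate for the objective under convexity}
The following theorem is our main result.

\begin{theorem}[Global convergence rate, convex case]\label{thm:convex}
Let Assumptions~\ref{ass:basic} and~\ref{ass:main} hold, and run Algorithm~\ref{alg:main} with option C and $R\ge\dist(x_0,S)$. For every $\eps\in(0,\eps_0)$ and every integer $r\ge0$, it finds a point $y$ with $F(y)-F^*\le\eps$ after at most
\begin{equation}\label{eq:main}
C\omega\bigg[(1+r\omega)\log_2\frac{2\eps_0}{\eps}+\sqrt{\frac{(\ell_{r+1}+L)R^2}{\eps}}+\Big(\frac{MR^3}{\eps}\Big)^{2/7}\bigg]
\end{equation}
Newton steps, where $C$ is an absolute constant and
\[
\omega:=\ln\Big(3+\frac{\ell_1}{\ell_{r+1}+L+\eps/R^2}\Big).
\]
\end{theorem}
\begin{proof}
The set $S$ is closed and convex, so it contains a point $x^*$ with $\|x^*-x_0\|\le R$. Failed runs do not increase $F(y)$. By Lemma~\ref{lem:correct} and induction, $F(y)-F^*\le\eps_j$ after stage $j$. It is thus enough to count the steps in the stages $j\le\bar\jmath:=\lceil\log_2(\eps_0/\eps)\rceil$.

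In these stages $\eps_j>\eps/2$, so the logarithm in Lemma~\ref{lem:stage} is at most $2\omega$. By \eqref{eq:Nstar}, stage $j$ takes at most
\[
C\omega\Big[1+r\omega+\sqrt{(\ell_{r+1}+L)R^2/\eps_j}+(MR^3/\eps_j)^{2/7}\Big]
\]
steps. Sum over $j\le\bar\jmath\le\log_2(2\eps_0/\eps)$. The last two terms form increasing geometric series, and \eqref{eq:main} follows.
\end{proof}

One may always take $\eps_0=R\|F'(x_0)\|$ with $F'(x_0)\in\partial F(x_0)$. For $r=0$ we have $\omega\le\ln4$, and \eqref{eq:main} is the accelerated scalar bound plus one additive logarithm. At the other extreme, let $f$ be convex on $\R^n$ with an $\ell$-Lipschitz gradient and $0\preceq H\preceq\ell I$. Choosing $f_1=f$, $\LL=\ell I$ and $r=n$ gives a bound that is linear in $n$ and polylogarithmic in all other quantities.

\subsection{Global linear rate under PL}
For convex $F$, the PL condition with constant $\mu$ implies the quadratic growth condition
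\begin{equation}\label{eq:QG}
F(x)-F^*\ge\tfrac\mu2\dist(x,S)^2\qquad\forall x\in\HH,
\end{equation}
see \cite{BNPS}. We only need \eqref{eq:QG}, and minimisers need not be isolated.

\begin{theorem}[Global convergence rate, quadratic growth]\label{thm:QG}
Let Assumptions~\ref{ass:basic} and~\ref{ass:main} and \eqref{eq:QG} hold, and run Algorithm~\ref{alg:main} with option Q and this $\mu$. For every $\eps\in(0,\eps_0)$ and every integer $r\ge0$, it finds $y$ with $F(y)-F^*\le\eps$ after at most
\[
C\omega\bigg[\Big(1+r\omega+\sqrt{\frac{\ell_{r+1}+L}{\mu}}\Big)\log_2\frac{2\eps_0}{\eps}+\Big(\frac{M\sqrt{\eps_0}}{\mu^{3/2}}\Big)^{2/7}\bigg]
\]
Newton steps, where now $\omega:=\ln\big(3+\ell_1/(\ell_{r+1}+L+\mu)\big)$.
\end{theorem}
\begin{proof}
If $F(y)-F^*\le2\eps_j$, then \eqref{eq:QG} gives $\dist(y,S)\le R_j:=2\sqrt{\eps_j/\mu}$. So Lemma~\ref{lem:correct} applies inductively to every run, and $F(y)-F^*\le\eps_j$ after stage $j$. In \eqref{eq:Nstar} we have $\eps_j/R_j^2=\mu/4$ and $MR_j^3/\eps_j=8M\sqrt{\eps_j}/\mu^{3/2}$. Sum the bound of Lemma~\ref{lem:stage} over $j\le\lceil\log_2(\eps_0/\eps)\rceil$. This time the terms containing $M$ form a decreasing geometric series.
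\end{proof}

\subsection{Global rate for stationarity under weak convexity}
The usual proximal point reduction (see, e.g., \cite{catalyst}) extends the result to nonconvex $f$. Here $\partial F=f'+\partial\psi$.

\begin{cor}\label{cor:weak}
Let $\psi$ be convex and continuous, and let $f+\frac\rho2\|\cdot\|^2$ and $H+\rho I$ satisfy Assumption~\ref{ass:main} with $M=0$ for a known $\rho>0$. Let a finite $\Delta\ge F(x_0)-\inf F$ be known, $0<\eps^2<16\rho\Delta$, and $n:=\lceil16\rho\Delta/\eps^2\rceil$. For every $r\ge0$, with $\omega$ as in Theorem~\ref{thm:QG} for $\mu=\rho$, at most
\[
C\omega\Big(1+r\omega+\sqrt{(\ell_{r+1}+L)/\rho}\Big)\,n\log_2(2n)
\]
Newton steps suffice to produce points $x_0,\dots,x_n$, one of which lies within $\eps/(2\rho)$ of a point $p$ with $\dist(0,\partial F(p))\le\eps$.
\end{cor}
\begin{proof}
The function $F_i:=F+\rho\|\cdot-x_i\|^2$ is $\rho$-strongly convex. With the operator $H+2\rho I$ it satisfies both assumptions, with the same $L$ and $\LL$. Let $p_i$ be its minimiser, so that $2\rho(x_i-p_i)\in\partial F(p_i)$. Obtain $x_{i+1}$ from Theorem~\ref{thm:QG} applied to $F_i$, with starting point $x_i$, $\eps_0=\Delta$ and accuracy $\eps^2/(16\rho)$. This $\eps_0$ is admissible because $F(x_{i+1})\le F_i(x_{i+1})\le F_i(x_i)=F(x_i)$ and $F_i\ge F$. By strong convexity,
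\[
F(x_{i+1})\le F_i(p_i)+\frac{\eps^2}{16\rho}\le F(x_i)-\frac\rho2\|x_i-p_i\|^2+\frac{\eps^2}{16\rho}.
\]
If $2\rho\|x_i-p_i\|>\eps$ for all $i<n$, then $F(x_n)<F(x_0)-n\eps^2/(16\rho)\le\inf F$, which is impossible.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Optimality of the dependence on the spectrum}
A \emph{deterministic local method} knows $\LL$ and $R$ and chooses query points one after another. At each query it learns the germ of $f$ and the operator $H$ at that point. We use a resisting oracle \cite{NY} and a chain of terms that are flat near zero, a technique applied to second-order oracles in \cite{AS,ASS}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\LL\succeq0$ be compact and self-adjoint, $R>0$ and $k\ge0$. For every deterministic local method with $k$ queries there is a convex piecewise quadratic $f$, with its usual Newton derivative $H$, that satisfies Assumption~\ref{ass:main} with $f_0=0$, has a minimiser of norm at most $R$, and for which the output $\hat x$ obeys
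\[
f(\hat x)-\min f\ge\frac{\ell_{2k+2}R^2}{32(k+1)^2}.
\]
Consequently, a method that guarantees accuracy $\eps$ on this class needs
\[
k+1\ge\tfrac18\min_{r\ge0}\Big\{r+\sqrt{\ell_{r+1}R^2/\eps}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $m:=k+1$ and $\ell:=\ell_{2m}$. We may assume $\ell>0$. Let $E$ be spanned by $2m$ leading eigenvectors of $\LL$, so that $\ell P_E\preceq\LL$ for the orthogonal projection $P_E$. For orthonormal $u_1,\dots,u_m\in E$ and $a:=R/\sqrt m$, put $t_0(x):=a$, $t_i(x):=\ip{u_i}{x}$ and
\[
f(x):=\frac\ell8\sum_{i=1}^m\Big(t_{i-1}(x)-t_i(x)-\frac{a}{2m}\Big)_+^2 .
\]
With $u_0:=0$, the operator $H(x)$ is the sum of $\frac\ell4(u_{i-1}-u_i)\otimes(u_{i-1}-u_i)$ over the terms that are positive at $x$. The sum over all $i$ is at most $\ell P_E$, so \eqref{eq:f1} holds. The point $x^*=a\sum_iu_i$ has norm $R$, and $f(x^*)=0$.

Let $x_1,\dots,x_k$ be the queries and $x_m:=\hat x$. Once $x_j$ is known, choose a unit vector $u_j\in E$ orthogonal to $x_1,\dots,x_j$ and $u_1,\dots,u_{j-1}$. This is possible because $2j-1<2m$. Then $t_i(x_j)=0$ for all $i\ge j$, so the terms with $i>j$ vanish near $x_j$. The answer at $x_j$ thus depends only on $u_1,\dots,u_j$, and the construction is consistent. Since $t_m(\hat x)=0$, the $m$ brackets add up to $a/2$ at $\hat x$. By Cauchy--Schwarz,
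\[
f(\hat x)\ge\frac\ell8\cdot\frac{a^2}{4m}=\frac{\ell R^2}{32m^2}.
\]
If this is at most $\eps$, then $r=2m-1$ gives $r+\sqrt{\ell_{r+1}R^2/\eps}\le2m+\sqrt{32}\,m\le8m$.
\end{proof}

The other terms of \eqref{eq:main} are also necessary when $\dim\HH=\infty$. With $\ell=L$ and any $E$ of dimension $2m$, the function above satisfies \eqref{eq:f0} with $M=0$, which accounts for $\sqrt{LR^2/\eps}$. Arjevani, Shamir and Shiff \cite{ASS} proved that deterministic second-order methods need at least a constant times $(MR^3/\eps)^{2/7}$ queries on convex functions with $M$-Lipschitz Hessian, if the dimension and the Lipschitz constant of the gradient are unrestricted. So \eqref{eq:main} is optimal up to the factors $\omega$ and $\log_2(2\eps_0/\eps)$.

\subsection{Scalar regularisation does not adapt to the spectrum}
For $\psi\equiv0$ and its standard parameters, \leap{} tries $x_+=x-(H(x)+\lambda I)^{-1}f'(x)$ and accepts it if
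\begin{equation}\label{eq:leaptest}
\ip{f'(x_+)}{x-x_+}\ge\frac{\|f'(x_+)\|^2}{2\lambda}\quad\text{and}\quad f(x)-f(x_+)\ge\frac\lambda4\|x-x_+\|^2 .
\end{equation}
It doubles $\lambda$ after a rejection and halves it after an acceptance.

\begin{prop}\label{prop:leap}
For every $k\ge1$ there are a coercive convex piecewise quadratic $f\in C^{1,1}(\R^2)$, satisfying Assumption~\ref{ass:main} with $f_0=0$ and $\LL=4I$, and a point $x_0$ with the following property. The function $f$ is smooth near the iterates $x_0,\dots,x_k$ of \leap{} with $H=f''$ and initial parameter $1/2$, and
\[
f(x_k)-\min f\ge\frac{\ell_1R^2}{21k},\qquad R:=\dist(x_0,S).
\]
\end{prop}
\begin{proof}
Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(s)=\min\{4s,1\}+4(s-1)_+$ for $s\ge0$. Put
\[
f(s,t):=\phi(s)-2t+2(t-4k)_+^2,\qquad x_0:=(\tfrac12,0).
\]
Suppose that $x_i=(\pm\frac12,2i)$ with $i<k$ and that the first trial parameter is $\frac12$. Then $f''(x_i)=0$ and $f'(x_i)=(\pm1,-2)$. For $\lambda=\frac12$ the trial point is $(\mp\frac32,2i+4)$, with gradient $(\mp3,-2)$. The first test in \eqref{eq:leaptest} reads $2\ge13$ and fails. For $\lambda=1$ the trial point is $(\mp\frac12,2i+2)$, with gradient $(\mp1,-2)$. The tests read $3\ge\frac52$ and $4\ge\frac54$, so the point is accepted and the next trial parameter is again $\frac12$.

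By induction $x_k=(\pm\frac12,2k)$ and $f(x_k)\ge-4k$. The minimiser is $(0,4k+\frac12)$, with value below $-8k$. Thus $f(x_k)-\min f\ge4k$, while $R^2\le21k^2$ and $\ell_1=4$.
\end{proof}

Any other initial parameter is covered by scaling $f$. On these examples $\ell_3=0$, so Theorem~\ref{thm:convex} with $r=2$ bounds the number of steps of \alg{} by a polylogarithm of $k$ and $1/\eps$.

\section{Superlinear convergence under semismoothness}\label{sec:local}
Fast local convergence is recovered by the classical device of interleaving ordinary Newton steps. Let $y_k$ be the point $y$ held by Algorithm~\ref{alg:main} after $k$ Newton steps. Starting from $x_0$, compute
\[
\tilde x_k:=\argmin_u\Big\{\ip{f'(x_k)}{u-x_k}+\tfrac12\|u-x_k\|^2_{H(x_k)+I/(k+1)}+\psi(u)\Big\},
\]
and let $x_{k+1}$ be a point with the least value of $F$ among $x_k$, $\tilde x_k$ and $y_{k+1}$. This doubles the number of steps. Since $F(x_k)\le F(y_k)$, the global bounds are kept.

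\begin{prop}\label{prop:local}
In the setting of Theorem~\ref{thm:convex} or~\ref{thm:QG}, let $F$ be strongly convex with minimiser $x^*$. Assume that $H\succeq cI$ near $x^*$ for some $c>0$, and that $f'$ is semismooth at $x^*$ with respect to $H$, that is, $\|f'(x)-f'(x^*)-H(x)(x-x^*)\|=o(\|x-x^*\|)$ as $x\to x^*$. Then $F(x_{k+1})-F^*=o(F(x_k)-F^*)$.
\end{prop}
\begin{proof}
We have $F(x_k)\to F^*$, and hence $x_k\to x^*$. Put $A_k:=H(x_k)+I/(k+1)$. We know that $-f'(x_k)-A_k(\tilde x_k-x_k)\in\partial\psi(\tilde x_k)$ and $-f'(x^*)\in\partial\psi(x^*)$. For large $k$, monotonicity of $\partial\psi$ gives
\[
c\|\tilde x_k-x^*\|\le\|f'(x_k)-f'(x^*)-A_k(x_k-x^*)\|=o(\|x_k-x^*\|).
\]
The subgradient $\tilde g_k:=f'(\tilde x_k)-f'(x_k)-A_k(\tilde x_k-x_k)\in\partial F(\tilde x_k)$ has norm $\mathcal O(\|x_k-x^*\|)$ by \eqref{eq:f0} and Lemma~\ref{lem:error}. Therefore $F(x_{k+1})-F^*\le\ip{\tilde g_k}{\tilde x_k-x^*}=o(\|x_k-x^*\|^2)$, and strong convexity gives the claim.
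\end{proof}

\section{Applications}\label{sec:appl}
Let $q$ be a continuous quadratic with Hessian $Q\succeq0$, let $K\colon\HH\to Y$ be a compact operator into a Hilbert space, and let $h\colon Y\to\R$ be convex with a $\gamma$-Lipschitz gradient. For instance, $h$ may be $\gamma/2$ times the squared distance to any nonempty closed convex set. Consider
\begin{equation}\label{eq:model}
F(u)=q(u)+h(Ku),\qquad H(u)=Q+K^*D(u)K,\qquad0\preceq D(u)\preceq\gamma I .
\end{equation}
Assumption~\ref{ass:main} holds with $L=M=0$ and $\LL=\gamma K^*K$.

\begin{cor}[Mesh-independent complexity]\label{cor:pde}
In \eqref{eq:model}, let $Q\succeq\mu I$ with $\mu>0$, and let the $j$th eigenvalue of $K^*K$ be at most $cj^{-a}$ for all $j$, where $a>0$. Put $\kappa:=\max\{1,c\gamma/\mu\}$. Then Algorithm~\ref{alg:main} with option Q reaches accuracy $\eps<\eps_0$ in at most
\[
C\kappa^{1/(2+a)}\ln^2(3+\kappa)\log_2(2\eps_0/\eps)
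\]
Newton steps. The same bound holds for the restriction of $F$ to any closed subspace of $\HH$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:QG} with $r=\lfloor\kappa^{1/(2+a)}\rfloor$. Then $\ell_{r+1}/\mu\le\kappa(r+1)^{-a}\le\kappa^{2/(2+a)}$ and $\omega\le\ln(3+\kappa)$. Restriction to a subspace preserves $Q\succeq\mu I$ and, by the min--max principle, does not increase the eigenvalues of $K^*K$.
\end{proof}

In the examples, $\Omega\subset\R^m$ is a bounded Lipschitz domain with $m\ge2$. We use the standard fact that the singular values of the embedding $H^s\hookrightarrow L^2$ on a bounded $n$-dimensional domain or compact manifold are $\mathcal O(j^{-s/n})$ \cite{ET}.

\paragraph{Obstacle and contact problems.}
Let $\HH$ be a closed subspace of (scalar or vector-valued) $H^1(\Omega)$ on which $q$ is coercive, and consider \eqref{eq:MY}. For an obstacle in $\Omega$, $K$ is the embedding into $L^2(\Omega)$. Then $a=2/m$, and the exponent of $\gamma$ is $m/(2m+2)$. For Signorini contact in linear elasticity, $K$ is the normal trace and factors through $H^{1/2}(\partial\Omega)$. Then $a=1/(m-1)$, and the exponent is $(m-1)/(2m-1)$. Both exponents equal $1/3$ in the plane. The normal here is that of the reference configuration; we make no claim about the model with the deformed normal used in the experiments of \cite{leap}.

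\paragraph{Optimal control.}
Let $T\colon L^2(\Omega)\to L^2(\Omega)$ be the solution operator of the Dirichlet problem for the Poisson equation. Consider $\frac12\|Tu-z\|^2+J(u)$, where $J$ is the sum of $\frac\alpha2\|\cdot\|^2$ and any proper convex lower semicontinuous function. The dual objective \cite{Wachsmuth} is $\frac12\|\xi-z\|^2+J^*(T^*\xi)$ up to a constant. It has the form \eqref{eq:model} with $\mu=1$, $\gamma=1/\alpha$ and, by Weyl's law, $a=4/m$. The exponent of $1/\alpha$ is $m/(2m+4)$.

\paragraph{Support vector machines.}
If $K$ has finite rank $n$ and $F$ has a minimiser, coercivity is not needed. Theorem~\ref{thm:convex} with $r=n$ gives the bound
\[
C(1+n)\ln^2\big(3+\gamma\|K\|^2R^2/\eps\big)\log_2(2\eps_0/\eps).
\]
For the squared hinge loss, $n$ is at most the number of features plus one. The penalty parameter and the number of samples enter only through logarithms.

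Theorem~\ref{thm:lower} concerns the whole class of functions dominated by a given $\LL$. It does not exclude faster methods that exploit further structure of a particular example, such as a maximum principle.

\section*{Conclusion}
Under Assumption~\ref{ass:main}, the deterministic worst-case cost of a discontinuous Hessian is $\min_r\{r+\sqrt{\ell_{r+1}R^2/\eps}\}$ oracle calls up to logarithms, and this cost is additive to that of the smooth part. An SSN method attains it without knowing the dominating operator, by learning an operator-valued Levenberg--Marquardt parameter and extrapolating towards a volumetric centre. The exact logarithmic factors remain open. So does the question of whether a centre with a closed-form update can achieve the same bound, which would be the natural step towards a practical implementation.

\begin{thebibliography}{99}\small
\bibitem{Agafonov} A.~Agafonov, A.~Ashabokov, A.~D'yakonov, M.~Tak\'a\v{c}, A.~Gasnikov, D.~Kamzolov. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.
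\bibitem{leap} A.~Alphonse, P.~Dvurechensky, I.~P.~A.~Papadopoulos, C.~Sirotenko. LeAP-SSN: a semismooth Newton method with global convergence rates. arXiv:2508.16468, 2025.
\bibitem{lazy} A.~Alphonse, P.~Dvurechensky, C.~Sirotenko. Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.
\bibitem{AS} Y.~Arjevani, O.~Shamir. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982, 2016.
\bibitem{ASS} Y.~Arjevani, O.~Shamir, R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178, 2019.
\bibitem{AL} O.~Axelsson, G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{BNPS} J.~Bolte, T.~P.~Nguyen, J.~Peypouquet, B.~W.~Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165, 2017.
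\bibitem{BL} S.~Bubeck, Y.~T.~Lee. Black-box optimization with a politician. \emph{ICML}, 2016.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{Deuflhard} P.~Deuflhard. \emph{Newton Methods for Nonlinear Problems}. Springer, 2004.
\bibitem{DGHS} P.~Dvurechensky, C.~Geiersbach, M.~Hinterm\"uller, F.~Sauer. A globally convergent stochastic semismooth Newton method for strongly convex problems in Hilbert spaces. arXiv:2611.08061, 2026.
\bibitem{ET} D.~E.~Edmunds, H.~Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem{HIK} M.~Hinterm\"uller, K.~Ito, K.~Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.} 13, 2002.
\bibitem{Kunstner} F.~Kunstner, V.~S.~Portella, M.~Schmidt, N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. \emph{NeurIPS}, 2023.
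\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
\bibitem{LSW} Y.~T.~Lee, A.~Sidford, S.~C.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.
\bibitem{MS} R.~D.~C.~Monteiro, B.~F.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{NY} A.~S.~Nemirovski, D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{catalyst} C.~Paquette, H.~Lin, D.~Drusvyatskiy, J.~Mairal, Z.~Harchaoui. Catalyst for gradient-based nonconvex optimization. \emph{AISTATS}, 2018.
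\bibitem{PSJ} B.~P\"otzl, A.~Schiela, P.~Jaap. Second order semi-smooth proximal Newton methods in Hilbert spaces. \emph{Comput. Optim. Appl.} 82, 2022.
\bibitem{QS} L.~Qi, J.~Sun. A nonsmooth version of Newton's method. \emph{Math. Program.} 58, 1993.
\bibitem{Shor} N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{Ulbrich} M.~Ulbrich. \emph{Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces}. SIAM, 2011.
\bibitem{Vaidya} P.~M.~Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73, 1996.
\bibitem{Wachsmuth} D.~Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.
\end{thebibliography}
\end{document}
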